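# TEAMWORK REINFORCEMENT LEARNING WITHOUT A TEAM LEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In teamwork reinforcement learning, agents control disjoint blocks of a Markov decision process, and a team lead steers them to the optimum of a concave utility. We ask whether the agents can drop the lead and take turns playing exact best responses. Each agent knows her own block and publishes summaries of its boundary behavior. Each entrance to a block, or *door*, has its own policy. Its payoff is the team utility plus a multiple of the summed log-traffic through all doors, where its own term has weight $\theta$. We find a threshold at $\theta=1$. For fixed $\theta\in[0,1)$ and a preset schedule for the multiple, best responses reach an $\varepsilon$-optimal policy in $\widetilde O(k^3(\log(\kappa H/\varepsilon)+\beta/\varepsilon))$ sweeps, whatever the order within each sweep. Here $k$ is the number of doors, $H$ is the effective horizon, $\kappa$ is the initial traffic mismatch, and the utility is $\beta$-smooth with range at most one. For $\theta\ge1$, a four-state instance requires $\Omega(H/\varepsilon)$ moves. The same lower bound holds for every shared, symmetric, concave bonus on traffic, including entropy, the log barrier and no bonus.

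## 1 INTRODUCTION

Many sequential tasks are passed from one decision maker to another, as in assembly lines and communication networks. Yu *et al.* (2022) model this as *teamwork reinforcement learning* (teamwork RL). The states of a Markov decision process (MDP) are divided among agents, and the team maximizes a concave function of the occupancy measure. Their algorithm has an $O(1/T)$ rate. It relies on a team lead, who keeps dual variables and reshapes the local rewards in every iteration.

In this work, we ask: **does the team need a lead?** The simplest alternative is for the agents to take turns, each doing what is best given the current behavior of the others. This needs no dual variables, and every iterate is an executable policy.

The difficulty is that a concave utility may require two flows to stay balanced. An improvement then needs two agents to move together, and either one alone can take only a tiny step. We show that this costs a factor of the horizon even with four states. Standard exploration bonuses do not help, because all four states are already visited equally often.

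A small change to the bonus removes the difficulty: each decision maker should value **the traffic she sends to others more than the traffic she receives**. The resulting game has a potential that contains the spanning-tree polynomial of the team's workflow. Our main contributions are as follows.

- For smooth concave utilities and any own-traffic weight $\theta\in[0,1)$, exact best responses with a preset bonus schedule converge to the global optimum. The rate is $O(1/T)$ for the last iterate. The dependence on the horizon and on the initial mismatch is logarithmic, and the sizes of the blocks do not appear (Theorems 1 and 2).
- For $\theta\geq1$, and for any shared symmetric concave bonus on traffic, best responses can need $\Omega(H/\varepsilon)$ moves under every schedule and every order (Theorem 3).
- For fixed $\theta\in[0,1)$, our dependence on $H$ and $\varepsilon$ is tight for these dynamics, already with four doors (Theorem 3).

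Earlier bounds for independent learning in Markov potential games concern Nash equilibria, and they are polynomial in the horizon and a mismatch coefficient (Leonardos *et al.*, 2022; Ding *et al.*, 2022). For state-partitioned MDPs with additive rewards, the protocol of Jin *et al.* (2024) has a round bound linear in the horizon. To our knowledge, ours is the first global guarantee for best responses under concave utilities that is logarithmic in both quantities. Appendix A discusses related work and the techniques we borrow.

## 2 A Teamwork RL Model Without a Lead

### 2.1 Problem Formulation

Let $(\mathcal S,\mathcal A,P,\gamma,\Xi)$ be a finite discounted MDP with initial distribution $\Xi$, and put $H=1/(1-\gamma)$. Agent $i\in[N]$ owns the block $\mathcal S_i$ of a partition of $\mathcal S$ and knows the transitions from its states. The incoming set $I_i\subseteq\mathcal S_i$ consists of the states reachable in one step from another block.

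**Doors** Each incoming state $s$ is a door $u$, with entry distribution $\iota_u$ concentrated on $s$ and initial mass $\xi(u)=\Xi(s)$. If $\Xi(\mathcal S_i\setminus I_i)>0$, block $i$ gets one more door. It carries this mass, and its entry distribution is $\Xi$ conditioned on $\mathcal S_i\setminus I_i$.

**Options** An *option* at a door $u$ of block $i$ is a policy followed from entry through $u$ until the trajectory leaves $\mathcal S_i$. We identify it with its discounted occupancy $m$ on $\mathcal S_i\times\mathcal A$. The options then form the polytope

$$m\ge0,\qquad \sum_a m(s,a)=\iota_u(s)+\gamma\sum_{s'\in\mathcal S_i,a'}m(s',a')P(s|s',a')\quad\forall s\in\mathcal S_i.\tag{1}$$

Its exit row is $B_m(w)=\gamma\sum_{s,a}m(s,a)P(w|s,a)$ for incoming states $w\notin\mathcal S_i$, and is zero at all other doors. The row sums to at most $\gamma$.

Draw an edge $u\to w$ if some option at $u$ has $B_m(w)>0$. Doors that cannot be reached from the support of $\xi$ are never used, so we discard them. Let $k\le N+\sum_i|I_i|$ be the number that remain.

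**Profiles and traffic** A *profile* $\pi=(m_u)_u$ chooses one option per door. Define

$$B(u,w)=B_{m_u}(w),\quad G=(I-B)^{-1},\quad d^\top=\xi^\top G,\quad x=(1-\gamma)\sum_u d(u)m_u.$$

The *traffic* $d(u)$ is the discounted number of entries through $u$, and $x$ is the normalized occupancy measure. We write $z=(x,d)$ and $D=\operatorname{diag}(d)$. A profile is *live* if $d>0$.

Profiles and stationary policies generate the same occupancy measures (Lemma 1). Each agent can turn her options into a stationary policy by playing $a$ at $s$ with probability proportional to $x(s,a)$.

**Team objective** The team maximizes $R(x)=\rho(C_1x_1,\dots,C_Nx_N)$, where $x_i$ is the restriction of $x$ to block $i$ and $C_i$ is a matrix. Write $R^*$ for the optimum. A profile is $\varepsilon$-optimal if $R^*-R(x)\le\varepsilon$.

**Assumption 1.** *The function $R$ is concave and differentiable on $\mathbb R^{\mathcal S\times\mathcal A}$, with $\|\nabla R(x)-\nabla R(x')\|_\infty\le\beta\|x-x'\|_1$. Its values on normalized occupancy measures differ by at most $1$.*

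## 3 A Best-Response Framework for Teamwork RL

### 3.1 A Potential Game via Door Traffic

For $\lambda>0$ and $\theta\ge0$, give door $u$ the payoff

$$U_u(z)=\frac{R(x)}{\lambda}+\sum_{w\ne u}\log d(w)+\theta\log d(u).\tag{2}$$

At $\theta=1$ all doors share one objective, the team utility with a log barrier. At $\theta=0$ each door ignores its own traffic.

In a *move*, the owner of a door $u$ replaces its option by any maximizer of $U_u$, with the other options fixed. A *sweep* consists of one move per door. The order is arbitrary and may change between sweeps.

For $\theta\in[0,1)$, let $\tau=\det(D(I-B))$ and define

$$\Phi_\lambda(\pi)=\frac{R(x)}\lambda+\Psi(\pi),\qquad \Psi(\pi)=\theta\sum_u\log d(u)+(1-\theta)\log\tau.\tag{3}$$

We set $\Psi=-\infty$ on profiles that are not live. The number $\tau$ is a weighted count of the spanning trees of the flow between doors (Appendix B).

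### 3.2 Progress of a Sweep

Put

$$\Delta_\lambda(\pi)=\max\Phi_\lambda-\Phi_\lambda(\pi),\qquad \Lambda=k\log(4k),\qquad \eta(\lambda)=\frac{(1-\theta)^2}{1600\,k\,(k+\beta/\lambda)}.$$

**Theorem 1** (Progress without a lead). *Under Assumption 1, let $\theta\in[0,1)$ and $\lambda>0$.*

*(a) The function $\Phi_\lambda$ is an exact potential for (2) on live profiles, and moves preserve liveness. A live Nash equilibrium exists, and every live Nash equilibrium is $\lambda k$-optimal.*

*(b) Every live profile satisfies $R^*-R(x)\le\lambda(2\Delta_\lambda(\pi)+\Lambda)$.*

*(c) A sweep that starts at a live profile with $\Delta_\lambda\ge\Lambda$ lowers $\Delta_\lambda$ by at least $\eta(\lambda)$.*

The proof is in Appendix C. It writes the direction toward a target profile as a nonnegative combination of single-door deviations. The total weight $M$ of this combination can be of order $H$ even when the two profiles have identical traffic. Each deviation may then offer only a $1/M$ share of the improvement in utility. The bonus adds $(1-\theta)M$ to the weighted sum of the payoffs' directional derivatives. This compensates for a large $M$ when $\theta<1$.

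## 4 Concrete Algorithmic Realization

We halve $\lambda$ on a schedule fixed in advance. Let $\pi^0$ be a live profile with traffic $d^0$. Let $\kappa$ be a known bound such that $d(u)\le\kappa d^0(u)$ for all profiles and doors.

**Algorithm 1** Teamwork RL without a team lead

> **Initialize** the profile at $\pi^0$ and set $\lambda_0=\max\{1,\beta\}$.
>
> **Phase 0.** Perform $\lceil k\log(\kappa H)/\eta(\lambda_0)\rceil$ sweeps with $\lambda=\lambda_0$.
>
> **Phase $j=1,2,\dots$** Set $\lambda_j=2^{-j}\lambda_0$ and perform $\lceil3\Lambda/\eta(\lambda_j)\rceil$ sweeps with $\lambda=\lambda_j$.

**Communication** The function $\rho$ and the masses $\xi$ are public. For each of her doors, agent $i$ posts $B_{m_u}$ and $C_im_u$, and updates them when that door moves. She does not post her transition kernel or the options themselves. If doors are ordered by owner, a sweep takes one turn per agent.

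**Theorem 2.** *Under Assumption 1, let $\theta\in[0,1)$ and $\varepsilon\in(0,1]$. Every profile produced by Algorithm 1 after*

$$O\!\left(\frac{k^3\log^2(2k)}{(1-\theta)^2}\Big(\log\frac{2\kappa H}{\varepsilon}+\frac\beta\varepsilon\Big)\right)$$

*sweeps is $\varepsilon$-optimal. The implied constant is absolute. Moreover, the agents can locally compute a live initial profile for which $\kappa=(kH)^k$ is valid.*

With this initialization, the bound depends only on $k,\theta,\beta,\varepsilon$ and $\log H$. It requires no assumption on the support of $\Xi$ or of an optimal occupancy measure.

### 4.1 The Local Subproblem

A move at door $v$ is a concave program. Take as variables $d\geq0$ and $n=d(v)m_v$. Multiplying (1) by $d(v)$ makes it linear in these variables. The traffic equations

$$d(w)=\xi(w)+B_n(w)+\sum_{u\ne v}d(u)B(u,w)$$

are linear too, as is $x=(1-\gamma)(n+\sum_{u\ne v}d(u)m_u)$. The objective (2) is concave, and the other doors enter it only through their posted summaries.

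## 5 A Four-State Example

Take three agents with blocks $\{u\}$, $\{v\}$ and $\{u',v'\}$, and let $\Xi$ be uniform. There are two actions, with the following deterministic transitions.

| State | stay | cross |
|---|---|---|
| $u$ | $u'$ | $v'$ |
| $v$ | $v'$ | $u'$ |
| $u'$ | $u$ | $u$ |
| $v'$ | $v$ | $v$ |

All four states are doors. Let $p$ and $q$ be the crossing probabilities at $u$ and $v$. With $x(s)=\sum_ax(s,a)$, define

$$y=2(x(u)-x(v)),\qquad F=4\big(x(u,\text{cross})+x(v,\text{cross})\big),\qquad R_\alpha=\alpha F-y^2/2.$$

For $\alpha>0$, the team wants frequent crossing and balanced loads. For $|\alpha|\le1/8$, Assumption 1 holds with $\beta=4$.

**Theorem 3** (Threshold and tightness). *Let $H\ge8$ and $0<\varepsilon\le1/8$. The following lower bounds on the number of moves to an $\varepsilon$-optimal profile hold for every order of moves.*

*(a) Start from $p=q=0$ with utility $R_\varepsilon$. Suppose each move maximizes either (2) with $\theta\ge1$, or $R_\varepsilon+b(d)$ with $b$ finite, concave and permutation-invariant on the positive orthant. Both $\lambda$ and $b$ may change at every move. Then at least $H/(8\varepsilon)$ moves are needed.*

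*(b) Suppose each move maximizes (2) with $\theta\in[0,1)$ and any sequence of values $\lambda$. From $p=q=0$ with utility $R_\varepsilon$, at least $\log_3((H-2)/2)$ moves are needed. From $p=q=1$ with utility $R_{-\varepsilon}$, at least $1/(12\varepsilon)$ moves are needed.*

Here $\kappa=4H$ is valid for any start, since $1/4\le d\le H$. For each fixed $\theta\in[0,1)$, the worst case over these instances is therefore $\Theta(\log H+1/\varepsilon)$ moves under the best schedule. At $\theta=1$ it becomes $\Omega(H/\varepsilon)$. The two agents whose choices matter own one door each, so their moves are best responses over their entire blocks.

## 6 Conclusion and Discussion

For smooth concave utilities, public boundary summaries and a preset bonus can replace the team lead. Within the payoffs (2), a logarithmic dependence on the horizon is possible exactly when each door gives its own traffic less weight than that of the others.

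Our results assume exact planning within blocks. They do not cover hard shared constraints or nonsmooth utilities, such as unsmoothed entropy. The lower bounds concern the stated dynamics rather than all protocols, and we do not claim that the factor $k^3$ is optimal.

## Appendix

**Roadmap:** Appendix A covers related work. Appendix B establishes the basic properties of profiles. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Related Work

**State decomposition** The block model and the team utility are those of Yu *et al.* (2022). Fu *et al.* (2015) and Jin *et al.* (2024) give distributed methods for state-partitioned MDPs with additive rewards. Summarizing a regional policy by its discounted exit distribution is standard in hierarchical planning (Hauskrecht *et al.*, 1998; Sutton *et al.*, 1999).

**Markov games** Barakat *et al.* (2026) analyze policy gradient for reaching approximate Nash equilibria under general utilities. The closest precedent for our potential is due to Jin *et al.* (2022). They consider players who each own one state and receive rewards of a fixed sign only there, and show that the game has a potential after a monotone transformation of the payoffs. We borrow this idea, including the use of a determinant. Their players pursue their own rewards and reach an equilibrium. We choose the payoffs so that every live equilibrium is nearly optimal for the team.

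**Single-state updates and barriers** The rank-one effect of changing a policy at one state underlies Dadashi *et al.* (2019) and Wu and De Loera (2022). Round-robin improvement without a bonus can take exponentially many steps even for additive rewards (Avis and Friedmann, 2013). Log barriers on occupancy measures appear in Lee *et al.* (2020). Centralized interior-point methods already depend logarithmically on the horizon (Ye, 2005), and halving $\lambda$ is borrowed from such methods. We claim no improvement over centralized solvers.

**Coordinate methods** Comparing directional derivatives across a sweep is a standard device (Beck and Tetruashvili, 2013; Hong *et al.*, 2017). Here the feasible directions of each door change whenever another door moves. Lemmas 2 and 4 control this change without a factor of $H$.

## B Properties of Profiles

Put $f(u,w)=d(u)B(u,w)$ and $f(u,0)=d(u)(1-\sum_wB(u,w))$, where $0$ is an additional root. The matrix $D(I-B)$ is the out-degree Laplacian of $f$ with the root's row and column deleted. The directed matrix-tree theorem (Tutte, 1948) states that

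$$\tau=\sum_{\mathcal T}\prod_{(u,w)\in\mathcal T}f(u,w),\tag{4}$$

where $\mathcal T$ ranges over spanning trees oriented toward $0$. Each tree has $k$ edges.

**Lemma 1.**

*(i) The vectors $x$ of profiles are exactly the normalized occupancy measures of the MDP.*

*(ii) Every convex combination of the triples $(x,d,f)$ of two profiles is the triple of a profile. It can be chosen to keep every option on which the two agree.*

*(iii) The product $d(u)\det(I-B)$ does not depend on the option at $u$.*

*(iv) We have $H^{-k}\le\det(I-B)\le1$.*

*Proof.* (i) Multiply (1) by $d(u)$, sum over $u$, and use $d^\top=\xi^\top+d^\top B$. This shows that $\sum_ud(u)m_u$ satisfies the flow constraints of the full MDP. Conversely, use a given stationary policy as the option at every door. The resulting flow has that policy's action proportions, so it is that policy's occupancy measure.

(ii) Put $d''=(1-t)d+td'$ and $m''_u=((1-t)d(u)m_u+td'(u)m'_u)/d''(u)$. If $d''(u)=0$, put $m''_u=m_u$. Exit rows are linear in options, so $d''$ solves the traffic equations of this profile. Its $x$ and $f$ are the required combinations.

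(iii) The product equals $\sum_w\xi(w)\operatorname{adj}(I-B)_{wu}$. These cofactors omit row $u$.

(iv) Use $\log\det(I-B)=-\sum_{t\ge1}\operatorname{tr}(B^t)/t$ and $0\le\operatorname{tr}(B^t)\le k\gamma^t$. ∎

## C Proof of Theorem 1

### C.1 Decomposing the direction to a target

Fix any target profile $\pi^\circ$, and mark its quantities with $\circ$. Let $\pi$ be live. Let $z^u=(x^u,d^u)$ be the outcome when only door $u$ switches from $m_u$ to $m_u^\circ$. Lemma 1(iii) and (iv) give $d^u(u)>0$. Define

$$a_u=\frac{d^\circ(u)}{d^u(u)},\quad r_u=\frac{d^\circ(u)}{d(u)},\quad Z_u=a_u(z^u-z),\quad W=D^\circ(I-B^\circ)GD^{-1},$$

$$M=\sum_ua_u,\qquad X=\sum_ur_u,\qquad Y=(1-\theta)M+\theta X.$$

Write $Z_u^x$ for the occupancy part of $Z_u$ and $Z_u(w)$ for its traffic coordinate at $w$. Since $x$ and $x^u$ are probability vectors, $\|Z_u^x\|_1\le2a_u$.

**Lemma 2.**

*(i) We have $\sum_uZ_u=z^\circ-z$ and $Z_u(w)=d^\circ(u)\mathbb 1_{\{u=w\}}-d(w)W_{uw}$.*

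*(ii) We have $W_{uu}=a_u$. Every column of $W$ has sum $1$ and $\ell_1$ norm at most $2M$. In particular $Y>0$.*

*(iii) Let a live profile $\pi'$ differ from $\pi$ only at $v$, and put $\delta_w=1-d(w)/d'(w)$. Then*

$$Z'_u=Z_u-W_{uv}(z'-z),\qquad W'_{uw}=W_{uw}+\delta_w(W_{uv}-W_{uw}).$$

*Proof.* For an option $m$ at $u$, put $\varphi_u(m)=((1-\gamma)m,\mathbf e_u)$. Define the vector-valued value and advantage

$$V(u)=\sum_wG(u,w)\varphi_w(m_w),\qquad \mathrm{Adv}_\pi(u,m)=\varphi_u(m)+\sum_wB_m(w)V(w)-V(u).$$

Then $z=\sum_u\xi(u)V(u)$. The advantages of the options of another profile $\tilde\pi$ form the array $\tilde\varphi-(I-\tilde B)V$. Multiplying by $\tilde G$ gives the performance difference identities (cf. Kakade and Langford, 2002)

$$\tilde V(w)-V(w)=\sum_u\tilde G(w,u)\mathrm{Adv}_\pi(u,\tilde m_u),\qquad \tilde z-z=\sum_u\tilde d(u)\mathrm{Adv}_\pi(u,\tilde m_u).\tag{5}$$

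Terms with $\tilde m_u=m_u$ vanish.

(i) Applying (5) to the switch at $u$ gives $Z_u=d^\circ(u)\mathrm{Adv}_\pi(u,m_u^\circ)$. Applying it to $\pi^\circ$ gives the sum. The traffic part of $V(u)$ is the row $G(u,\cdot)$, which gives the coordinate formula.

(ii) Compare (i) with $Z_u(w)=a_u(d^u(w)-d(w))$. This yields $W_{uu}=a_u$, and for $w\ne u$,

$$W_{uw}=a_u\big(1-d^u(w)/d(w)\big)\le a_u.$$

Also $\mathbf 1^\top W=\xi^\top GD^{-1}=\mathbf 1^\top$. The positive entries of a column total at most $M$, so its $\ell_1$ norm is at most $2M-1$.

(iii) Apply (5) with base profile $\pi'$ and comparison profile $\pi$. Only the term $v$ remains in both identities, so

$$V'(w)-V(w)=\frac{G(w,v)}{d(v)}(z'-z).$$

Substitution in $Z_u=d^\circ(u)\mathrm{Adv}_\pi(u,m^\circ_u)$ gives the first formula. By (i), its coordinate $w$ reads $d'(w)W'_{uw}=d(w)W_{uw}+W_{uv}(d'(w)-d(w))$. This is the second formula. ∎

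### C.2 The sum of the slopes

Let $c_{uw}=1$ for $w\ne u$ and $c_{uu}=\theta$. Define the *slope* of door $u$ by

$$\sigma_u=\langle\nabla U_u(z),Z_u\rangle=\tfrac1\lambda\langle\nabla R(x),Z_u^x\rangle+\theta r_u-\sum_wc_{uw}W_{uw}.\tag{6}$$

By Lemma 1(ii), door $u$ can attain the whole segment from $z$ to $z^u$. Hence $\sigma_u\le0$ whenever $u$ is playing a best response. Lemma 2 gives

$$\sum_u\sigma_u=\tfrac1\lambda\langle\nabla R(x),x^\circ-x\rangle+Y-k.\tag{7}$$

The function $\Phi_\lambda$ is upper semicontinuous on the compact set of profiles. It therefore has a maximizer, which is live because live profiles exist (Appendix D).

**Lemma 3.** *If $\pi^\circ$ maximizes $\Phi_\lambda$, then $\sum_u\sigma_u\ge Y/2+\Delta_\lambda(\pi)-\Lambda$.*

*Proof.* Hadamard's inequality and Lemma 2(ii) give $\tau^\circ/\tau=\det W\le(2M)^k$. Clearly $\prod_ur_u\le(2X)^k$. For $t>0$, the inequality $\log(t/2k)\le t/2k-1$ gives $k\log(2t)\le t/2+\Lambda-k$. Apply this at $t=M$ and $t=X$ to obtain

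$$\Psi(\pi^\circ)-\Psi(\pi)\le Y/2+\Lambda-k.$$

By concavity of $R$,

$$\Delta_\lambda(\pi)\le\tfrac1\lambda\langle\nabla R(x),x^\circ-x\rangle+Y/2+\Lambda-k.$$

Now use (7). ∎

### C.3 The effect of one move

**Lemma 4.** *Suppose a move at $v$ takes a live $\pi$ to a live $\pi'$ and raises $U_v$ by $g<1/4$. Then*

$$Y'\le(1+6\sqrt g)Y,\qquad \sum_u|\sigma'_u-\sigma_u|\le\frac{16Y}{1-\theta}\sqrt{(k+\beta/\lambda)g}.$$

*Proof.* Put

$$e=\langle\nabla U_v(z'),z'-z\rangle,\qquad E=R(x')+\langle\nabla R(x'),x-x'\rangle-R(x),$$

and $\psi(t)=-t-\log(1-t)$ for $t<1$. Direct expansion gives

$$g=e+E/\lambda+\sum_wc_{vw}\psi(\delta_w).$$

All terms are nonnegative: $e$ by optimality of $z'$ on the segment $[z,z']$, and the others by concavity. A globally $\beta$-smooth concave function satisfies $\|\nabla R(x')-\nabla R(x)\|_\infty^2\le2\beta E$ (Nesterov, 2018, Theorem 2.1.5). Thus

$$0\le e\le g,\qquad \tfrac1\lambda\|\nabla R(x')-\nabla R(x)\|_\infty\le\sqrt{2\beta g/\lambda}.\tag{8}$$

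Since $\psi(t)\ge\min\{t^2,1\}/4$ and $g<1/4$, we have $\sum_{w\ne v}\delta_w^2\le4g$. No door exits to itself, and only row $v$ of $B$ changes. Therefore

$$d'(v)\delta_v=\sum_{w\ne v}d'(w)B(w,v)\delta_w,\qquad \sum_{w\ne v}d'(w)B(w,v)\le d'(v).$$

It follows that $|\delta_v|\le2\sqrt g$ as well. Hence

$$\|\delta\|_\infty\le2\sqrt g,\qquad \|\delta\|_1\le\sqrt{8kg}\le3\sqrt{kg}.\tag{9}$$

By Lemma 2, $M'-M=\sum_w\delta_w(W_{wv}-a_w)\le3M\|\delta\|_\infty$. Also $r'_u=(1-\delta_u)r_u$. These facts give the bound on $Y'$.

Next, substitute Lemma 2(iii) into (6), and use $e=\frac1\lambda\langle\nabla R(x'),x'-x\rangle+\sum_wc_{vw}\delta_w$. We get

$$\begin{aligned}\sigma'_u-\sigma_u={}&\tfrac1\lambda\langle\nabla R(x')-\nabla R(x),Z_u^x\rangle-W_{uv}\big[e+(1-\theta)(\delta_v-\delta_u)\big]\\&+\sum_wc_{uw}W_{uw}\delta_w-\theta r_u\delta_u.\end{aligned}$$

Sum the absolute values over $u$. Lemma 2(ii), (8), (9) and $M\le Y/(1-\theta)$ give

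$$\begin{aligned}\sum_u|\sigma'_u-\sigma_u|&\le2M\big(\sqrt{2\beta g/\lambda}+g+\|\delta\|_1\big)+4Y\|\delta\|_\infty\\&\le\frac{Y}{1-\theta}\big(3\sqrt{\beta/\lambda}+15\sqrt k\big)\sqrt g.\end{aligned}$$

The Cauchy–Schwarz inequality finishes the proof, since $3^2+15^2<16^2$. ∎

### C.4 Completing the proof

*Part (a).* We have $\Psi=\sum_w\log d(w)+(1-\theta)\log\det(I-B)$. When only door $u$ changes, Lemma 1(iii) says that $\log\det(I-B)$ and $\log d(u)$ change by opposite amounts. So $\Phi_\lambda$ and $U_u$ change equally.

A move from a live profile keeps $d(u)>0$ by the same identity. It keeps the other coordinates positive because its payoff is finite. A maximizer of $\Phi_\lambda$ is thus a live equilibrium.

At any live equilibrium all slopes are nonpositive. Take $\pi^\circ$ to maximize $R$. Then (7) and concavity give $0\ge(R^*-R(x))/\lambda-k$.

*Part (b).* Use Lemma 1(ii) to average $\pi$ with a maximizer of $R$. The utility rises by at least $(R^*-R(x))/2$. Each $d(u)$ and each $f(u,w)$ keeps at least half its value. By (4), $\Psi$ falls by at most $k\log2$. Hence

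$$\Delta_\lambda(\pi)\ge\frac{R^*-R(x)}{2\lambda}-k\log2.$$

Finally, $2k\log2\le\Lambda$.

*Part (c).* Let $\pi^\circ$ maximize $\Phi_\lambda$, and let $g_1,\dots,g_k$ be the gains in the sweep. Write $Y$ and $\sigma_u$ for the values at its start. Suppose $\sum_jg_j<\eta(\lambda)$. Then each $g_j<1/4$, and

$$\sum_j\sqrt{g_j}\le\frac{1-\theta}{40\sqrt{k+\beta/\lambda}}\le\frac1{40}.$$

By Lemma 4, the values of $Y$ during the sweep are at most $\exp(6/40)\,Y$. Each door has a nonpositive slope just after its own move. Its initial slope is therefore at most the total variation of its slope during the sweep. Summing over doors and applying Lemma 4 gives

$$\sum_u\sigma_u\le\frac{16\exp(6/40)}{40}\,Y<\frac Y2.$$

When $\Delta_\lambda\ge\Lambda$, this contradicts Lemma 3. ∎

## D Proof of Theorem 2

**The schedule** By Assumption 1 and Lemma 1(iv),

$$\Delta_{\lambda_0}(\pi^0)\le1/\lambda_0+k\log(\kappa H)\le\Lambda+k\log(\kappa H).$$

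Within a phase, $\Delta_\lambda$ never increases. By Theorem 1(c), phase 0 ends with $\Delta_{\lambda_0}\le\Lambda$.

Suppose a phase ends at $\pi$ with $\Delta_\lambda(\pi)\le\Lambda$. Since $\Phi_{\lambda/2}=\Phi_\lambda+R/\lambda$, Theorem 1(b) gives

$$\Delta_{\lambda/2}(\pi)\le\Delta_\lambda(\pi)+\frac{R^*-R(x)}\lambda\le4\Lambda.$$

By Theorem 1(c), the next phase ends with $\Delta_{\lambda/2}\le\Lambda$. By induction and Theorem 1(b), every profile in phase $j\ge1$ is $9\Lambda\lambda_j$-optimal.

Let $J$ be the first index with $9\Lambda\lambda_J\le\varepsilon$. Then $1\le J\le1+\log_2(9\Lambda\lambda_0/\varepsilon)$ and $\sum_{j<J}1/\lambda_j\le18\Lambda/\varepsilon$. As $\beta/\lambda_0\le1$, the number of sweeps before phase $J$ is

$$O\!\left(\frac{k^3\log(\kappa H)+k^2\Lambda J+k\Lambda^2\beta/\varepsilon}{(1-\theta)^2}\right).$$

The stated bound follows from $\log\lambda_0\le\beta$.

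**The initial profile** For each pair of doors $(u,w)$, the owner of $u$ finds an option maximizing $B_m(w)$ over (1). Let $m_u^0$ be the average of these $k$ options. Then $B\le kB^0$ entrywise for every profile. The profile $\pi^0$ is live because every remaining door is reachable.

The traffic $d(w)$ is the total weight of all walks ending at $w$, with initial weights $\xi$ and edge weights $B$. A walk is determined by its loop erasure together with one closed walk at each vertex of that erasure. The closed walks at a door $v$ have total weight $G(v,v)\le H$. Summing over simple paths $v_0,\dots,v_\ell=w$, which have at most $k$ vertices, gives

$$d(w)\le H^k\sum\xi(v_0)\prod_jB(v_{j-1},v_j)\le(kH)^k\sum\xi(v_0)\prod_jB^0(v_{j-1},v_j)\le(kH)^kd^0(w).$$

∎

## E Proof of Theorem 3

Every visit to a block lasts one step, so $d(s)=Hx(s)$. The traffic equations are

$$d(u)=\tfrac14+\gamma d(u'),\qquad d(u')=\tfrac14+\gamma\big((1-p)d(u)+q\,d(v)\big),$$

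together with their mirror images. Put $h=(1-\gamma^2)/(2\gamma^2)$, $\hat p=p+h$ and $\hat q=q+h$. Solving gives

$$\big(d(u),d(v),d(u'),d(v')\big)=\tfrac H4\big(1+y,\ 1-y,\ 1+y/\gamma,\ 1-y/\gamma\big),\tag{10}$$

$$\hat p(1+y)=\hat q(1-y),\qquad F=p(1+y)+q(1-y)=2\hat q(1-y)-2h.\tag{11}$$

In particular $|y|<\gamma$ and $2\min\{p,q\}\le F\le2\max\{p,q\}$. Also $1/h\ge\gamma^2H\ge H-2$, so $\hat p,\hat q\le7/6$.

The third agent's moves change none of these quantities. By symmetry, it suffices to analyze a move at $u$. With $q$ fixed, $y$ ranges over an interval that contains $0$, attained at $p=q$. Up to a positive factor and an additive constant, the mover maximizes

$$-2\alpha\hat qy-y^2/2+\bar b(y),\tag{12}$$

where $\bar b$ is her bonus evaluated along (10).

*Part (a).* Replacing $y$ by $-y$ permutes the coordinates in (10). A symmetric concave bonus is therefore even and concave in $y$, and hence nondecreasing for $y\le0$. For (2) with $\theta\ge1$, the bonus is such a function plus $\lambda(\theta-1)\log(1+y)$, so it is also nondecreasing there.

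With $\alpha=\varepsilon$, (12) is thus strictly increasing for $y<-2\varepsilon\hat q$. A best response has $y\ge-2\varepsilon\hat q$, and (11) gives

$$\frac1{\hat p}=\frac{1+y}{(1-y)\hat q}\ge\frac{1+2y}{\hat q}\ge\frac1{\hat q}-4\varepsilon.$$

So $\min\{1/\hat p,1/\hat q\}$ falls by at most $4\varepsilon$ per move, starting from at least $H-2$. Here $R^*=2\varepsilon$, attained at $p=q=1$. An $\varepsilon$-optimal profile has $F\ge1$, and hence $\max\{p,q\}\ge1/2$. Reaching one takes at least $(H-4)/(4\varepsilon)\ge H/(8\varepsilon)$ moves.

*Part (b).* Up to a constant, the bonus is now

$$\bar b(y)=\lambda\big[\log(1-y^2/\gamma^2)+\log(1-y)+\theta\log(1+y)\big].$$

First let $\alpha=\varepsilon$. For $y\le-1/2$ we have $\bar b'(y)\ge\lambda(4/3-2/3)>0$ and $-2\varepsilon\hat q-y>0$. A best response therefore has $y\ge-1/2$, so $\hat p\le3\hat q$. The quantity $\max\{\hat p,\hat q\}$ must grow from $h\le1/(H-2)$ to at least $1/2$. This takes at least $\log_3((H-2)/2)$ moves.

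Now let $\alpha=-\varepsilon$. The bonus is nonincreasing for $y\ge0$, so a best response has $y\le2\varepsilon\hat q$. Then

$$\hat p=\hat q\,\frac{1-y}{1+y}\ge\hat q(1-2y)\ge\hat q-4\varepsilon\hat q^2\ge\hat q-6\varepsilon.$$

Thus $\min\{p,q\}$ falls by at most $6\varepsilon$ per move, starting from $1$. Here $R^*=0$, and $\varepsilon$-optimality requires $F\le1$, hence $\min\{p,q\}\le1/2$. This takes at least $1/(12\varepsilon)$ moves. ∎
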